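# A SHORT PROOF OF THE CLEAN-REGRET BOUND FOR BUDGETED CALIBRATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learner that relies on a biased LLM judge can correct it with clean labels, but usually only on a few rounds. Anonymous (2026) proves that PACE-U, which audits at rate $B/T$ until $B$ labels are spent, has clean regret $\widetilde O(dT/\sqrt B)$. That proof splits the horizon at the random time when the budget runs out and uses a different concentration lemma on each side. We show that the split is unnecessary. A pathwise inequality removes the cap, after which one moment bound compares any bounded predictable sum with its audited part. The theorem then reduces to the usual analysis of LinUCB on at most $B$ observations. The algorithm, assumptions, confidence radii and failure probability are unchanged, and the explicit finite-sample bound is also recovered.

## 1 INTRODUCTION

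LLM judges give online learners cheap feedback, but their scores can differ systematically from task quality. Anonymous (2026), hereafter *the source paper*, models this as a contextual bandit with a proxy reward in each of $T$ rounds and at most $B$ clean audits. Its main theorem bounds the regret of PACE-U by a sum of confidence widths, and by $\widetilde O(dT/\sqrt B)$.

Two obstacles separate this result from the standard theory of linear bandits. The usual determinant argument controls clean widths only on audited rounds, although regret accrues on all rounds. Moreover, auditing may stop before the horizon ends. The source paper handles the first obstacle with a thinning lemma and the second with a tail bound on the exhaustion time.

We handle both at once by continuing to toss the audit coin after the budget is spent and counting the heads that the cap rejects. Our contributions are:

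- **A sampling lemma.** Capped audits control the sum of any predictable $[0,1]$-valued sequence over the whole horizon, up to $O(T\sqrt{\log(1/\delta)/B})$. The proof does not involve the exhaustion time.
- **The upper bound.** One application of this lemma, with the standard ridge estimates, proves Theorem 1 of the source paper. We prove the ridge estimates too.
- **The lower bounds.** For completeness, we obtain both parts of its Theorem 2 from a single inequality, using one of its two constructions.

## 2 RELATED WORKS

**Linear Bandits.** The confidence bound and the determinant argument in Lemma 2 are those of Abbasi-Yadkori et al. (2011), who build on Dani et al. (2008) and on the method of mixtures (de la Peña et al., 2004). Optimism for the minimum of two indices is taken from the source paper. We claim no novelty for these steps.

**Online Learning with Budgeted Feedback.** Label-efficient algorithms often query slightly below the rate $B/T$, so that the cap rarely binds (Cesa-Bianchi et al., 2005; Russo et al., 2024). Lee & Kosorok (2026, Proposition 11) likewise obtain $\widetilde O(dT/\sqrt B)$ regret by showing that their budget stop is unlikely to be invoked. Efroni et al. (2021) reach this rate by querying when the confidence width is large, and prove a matching lower bound. Wei et al. (2026) obtain related rates by querying informative past rounds. These arguments concern other query rules. PACE-U audits blindly and leaves no slack, since its expected number of heads equals the cap. The source paper's proof is the only one we know for this algorithm.

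**Adaptive Sampling and Capacity Constraints.** Without a cap, martingale comparisons between an adaptive sequence and its Bernoulli sample are known (Ben-Eliezer & Yogev, 2020; Gangrade et al., 2021). Charging a capacity constraint to the overflow of demand is a classical device in revenue management (Gallego & van Ryzin, 1994). Lemma 1 combines these two ideas. Its index $k\in\{0,1\}$ resembles the two choices of dual variable, for slack and for depleted budgets, in online allocation (Balseiro et al., 2023).

## 3 PROBLEM FORMULATION

We use the model of the source paper. Fix integers $d\ge1$ and $1\le B\le T$. In round $t$ the learner sees a finite nonempty action set with features $\phi_t(a)\in\mathbb R^d$, $\|\phi_t(a)\|_2\le1$, which may depend on the past. It selects $A_t$, and we write $\phi_t=\phi_t(A_t)$. It always observes the proxy reward $R_t^p$. It observes the clean reward $R_t^c$ only if the audit indicator $M_t$ equals one.

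Let $\mathcal G_t$ contain the history before round $t$, the current features and $A_t$. Put $R_t^b=R_t^p-R_t^c$ and $\theta_b^\star=\theta_p^\star-\theta_c^\star$. For $j\in\{c,p,b\}$, assume

$$R_t^j=\phi_t^\top\theta_j^\star+\xi_t^j,\qquad \|\theta_j^\star\|_2\le S_j,\qquad \mathbb E[e^{s\xi_t^j}\mid\mathcal G_t]\le e^{s^2\sigma_j^2/2}\quad(s\in\mathbb R). \tag{1}$$

The noises within a round may be arbitrarily correlated. The clean means $\mu_t(a)=\phi_t(a)^\top\theta_c^\star$ lie in $[0,1]$. The clean regret is

$$\mathrm{Reg}_c(T)=\sum_t\Delta_t,\qquad \Delta_t=\max_a\mu_t(a)-\mu_t(A_t)\in[0,1].$$

Sums over $t$ run from $1$ to $T$.

## 4 METHOD

This section restates PACE-U.

### 4.1 UNIFORM AUDITING

Let $\rho=B/T$. Given $\mathcal G_t$, the coin $Z_t$ is Bernoulli$(\rho)$ and independent of the current rewards. The learner audits on the first $B$ heads:

$$M_t=Z_t\,\mathbf 1\Big\{\sum_{s<t}M_s<B\Big\}. \tag{2}$$

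We toss all $T$ coins and include the earlier ones in $\mathcal G_t$. Coins tossed after the budget is spent have no effect on the interaction.

### 4.2 ESTIMATORS AND ACTION SELECTION

Set $(m_t^j,n_j)=(M_t,B)$ for $j\in\{c,b\}$, and $(m_t^p,n_p)=(1,T)$. Define

$$V_t^j=I_d+\sum_{s<t}m_s^j\phi_s\phi_s^\top,\qquad \widehat\theta_t^j=(V_t^j)^{-1}\sum_{s<t}m_s^j\phi_sR_s^j,\qquad u_t^j(a)=\|\phi_t(a)\|_{(V_t^j)^{-1}}.$$

Abbreviate $u_t^j=u_t^j(A_t)$. These widths are $\mathcal G_t$-measurable and lie in $[0,1]$, and $u_t^b=u_t^c$. For $\delta\in(0,1)$, let

$$\ell=\log\frac5\delta,\qquad L_j=d\log\Big(1+\frac{n_j}d\Big),\qquad \alpha_j=\max\Big\{\frac12,\ S_j+\sigma_j\sqrt{L_j+2\ell}\Big\}.$$

The action $A_t$ maximizes

$$U_t(a)=\min\Big\{\phi_t(a)^\top\widehat\theta_t^c+\alpha_cu_t^c(a),\ \ \phi_t(a)^\top(\widehat\theta_t^p-\widehat\theta_t^b)+\alpha_pu_t^p(a)+\alpha_bu_t^b(a)\Big\}. \tag{3}$$

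## 5 FUNDAMENTAL LIMITS AND THEORETICAL ANALYSIS

We state the upper bound first and the matching limits second. Both theorems are due to the source paper, apart from the explicit form of some constants.

**Theorem 1 (Clean Regret of PACE-U).** *PACE-U always uses at most $B$ audits. Let $K=(\sqrt{2L_c}+2\sqrt\ell)\,T/\sqrt B$. With probability at least $1-\delta$,*

$$\mathrm{Reg}_c(T)\le2\sum_t\min\{\alpha_cu_t^c,\ \alpha_pu_t^p+\alpha_bu_t^b\}\le2\min\Big\{\alpha_cK,\ \alpha_p\sqrt{2TL_p}+\alpha_bK\Big\}. \tag{4}$$

*In particular, for bounded $S_c$ and $\sigma_c$,*

$$\mathrm{Reg}_c(T)=\widetilde O\Big(\min\Big\{T,\ \frac{dT}{\sqrt B}\Big\}\Big). \tag{5}$$

The proof is in Appendix A.1. The audited widths sum to at most $\sqrt{2BL_c}$, as in any linear bandit with $B$ rounds. Lemma 1 rescales this by $T/B$ and adds $2T\sqrt{\ell/B}$, which gives $K$. When $S_p,S_b,\sigma_p\le1$, the second branch of (4) also gives the source paper's noise-sensitive rate $\widetilde O(d\sqrt T+(\sigma_bd+\sqrt d)T/\sqrt B)$.

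**Theorem 2 (Limits of Budgeted Auditing).** *Consider instances in dimension $d\ge2$ with rewards in $[0,1]$ and parameter norms at most one.*

*(i) Every learner that makes at most $B$ audits, however adaptively, has $\mathbb E[\mathrm{Reg}_c(T)]\ge T/(32\sqrt B)$ on some instance with $d=2$ and two actions.*

*(ii) Suppose a learner audits by (2) and has expected regret at most $G$ on every instance, where $0<G\le T/16$. Then $\mathbb E[\mathrm{Reg}_c(T)]\ge T^2/(128BG)$ on some instance with $\theta_b^\star=0$.*

Part (i) implies the source paper's bound $T/(64\sqrt{B+1})$. The proof is in Appendix A.2.

**Comparison with the original proof.** The source paper bounds squared widths before exhaustion by predictable thinning (its Lemma 2). It bounds the number of later rounds by a stopping-time and binomial-tail argument (its Lemma 3). It then bounds the regret of the two phases separately (its Steps 3 and 4). Our Lemma 1 and the single display (9) replace all of this, apart from the standard determinant estimate. They require no separate treatment of $B=T$.

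The exhaustion bound becomes a by-product. Apply Lemma 1 to the indicator that the budget is already spent. Its audited sum is zero, so with high probability there are at most $2T\sqrt{\ell/B}$ such rounds. The proof of Theorem 1 never uses this fact.

## 6 CONCLUSION

The guarantee for PACE-U follows from the ordinary LinUCB analysis and one fact about capped Bernoulli sampling. That fact uses neither linearity nor optimism. Applied to $\Delta_t$, it shows that any learner auditing by (2) has regret at most $T/B$ times its regret on audited rounds, plus $2T\sqrt{\ell/B}$, with probability at least $1-2e^{-\ell}$. Like the original theorem, our result does not cover the context-dependent audits of the full PACE algorithm.

## A THEORETICAL ANALYSIS FOR SECTION 5

### A.1 PROOF OF THEOREM 1

The only probabilistic results we quote here are Markov's inequality and Ville's inequality. The latter says that a nonnegative supermartingale started at $1$ ever reaches $e^\ell$ with probability at most $e^{-\ell}$.

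#### A.1.1 Auxiliary bounds

**Lemma 1 (Capped Sampling).** *Let $X_t\in[0,1]$ be $\mathcal G_t$-measurable, and let $M_t$ follow (2). With probability at least $1-2e^{-\ell}$,*

$$\sum_tX_t\le\frac TB\sum_tM_tX_t+2T\sqrt{\frac\ell B}.$$

*Proof.* The claim is that $D:=\sum_t(\rho-M_t)X_t\le2\sqrt{B\ell}$. Since $D\le B$, we may assume $\ell\le B$. For $k\in\{0,1\}$, put

$$D_k=\sum_t(Z_t-\rho)(k-X_t).$$

The number of rejected heads is $\sum_t(Z_t-M_t)=(\sum_tZ_t-B)_+=(D_1-D_0)_+$. As $Z_t\ge M_t$ and $X_t\le1$, on every path

$$D=D_0+\sum_t(Z_t-M_t)X_t\le D_0+(D_1-D_0)_+=\max\{D_0,D_1\}. \tag{6}$$

For $\mathcal G_t$-measurable $y\in[-1,1]$,

$$\mathbb E[e^{y(Z_t-\rho)}\mid\mathcal G_t]=e^{-\rho y}\big(1+\rho(e^y-1)\big)\le e^{\rho(e^y-1-y)}\le e^{\rho y^2}.$$

Take $y=\lambda(k-X_t)$ with $\lambda=\sqrt{\ell/B}\le1$. Iterating over $t$ gives $\mathbb E e^{\lambda D_k}\le e^{B\lambda^2}=e^\ell$. By Markov's inequality, $\Pr(D_k>2\sqrt{B\ell})\le e^{-\ell}$ for each $k$, and (6) finishes the proof. □

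The next lemma is the standard ridge analysis of Abbasi-Yadkori et al. (2011).

**Lemma 2 (Ridge Regression).** *Fix $j\in\{c,p,b\}$ and omit it from the notation. On every path,*

$$\sum_tm_tu_t\le\sqrt{2nL}. \tag{7}$$

*With probability at least $1-e^{-\ell}$, for all $t$ and $a$,*

$$|\phi_t(a)^\top(\widehat\theta_t-\theta^\star)|\le\alpha u_t(a). \tag{8}$$

*Proof.* For $t\le T+1$ we have $\operatorname{tr}V_t\le d+n$, so the AM–GM inequality for the eigenvalues gives $\log\det V_t\le L$. Also $\det V_{t+1}=(1+m_tu_t^2)\det V_t$. Since $y\le2\log(1+y)$ on $[0,1]$, it follows that $\sum_tm_tu_t^2\le2L$. Cauchy–Schwarz and $\sum_tm_t\le n$ give (7).

For (8), let $W_t=\sum_{s<t}m_s\xi_s\phi_s$. Then $\widehat\theta_t-\theta^\star=V_t^{-1}(W_t-\theta^\star)$ and $\|\theta^\star\|_{V_t^{-1}}\le S$. By Cauchy–Schwarz, it suffices to show $\|W_t\|_{V_t^{-1}}^2\le\sigma^2(L+2\ell)$ for all $t$.

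If $\sigma=0$, then $W_t=0$ almost surely. Otherwise, for each $v\in\mathbb R^d$, the process

$$\exp\Big(\sigma^{-1}v^\top W_t-\tfrac12v^\top(V_t-I_d)v\Big)$$

is a $(\mathcal G_t)$-supermartingale started at $1$. Indeed, conditioning on $\mathcal G_t$ and $Z_t$ fixes $m_t$ and preserves (1). Averaging over $v\sim\mathcal N(0,I_d)$ and completing the square gives the supermartingale

$$(\det V_t)^{-1/2}\exp\Big(\|W_t\|_{V_t^{-1}}^2/(2\sigma^2)\Big).$$

Ville's inequality and $\log\det V_t\le L$ give the required bound. □

#### A.1.2 Proof of Theorem 1

*Proof.* **Step 1: Budget and good event.** Rule (2) enforces the budget. Apply Lemma 1 to $X_t=u_t^c$, and Lemma 2 to the three regressions. All the conclusions hold together with probability at least $1-5e^{-\ell}=1-\delta$. We work on this event.

**Step 2: Optimism.** By (3), (8) and $\theta_c^\star=\theta_p^\star-\theta_b^\star$, every action satisfies

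$$0\le U_t(a)-\mu_t(a)\le2\min\{\alpha_cu_t^c(a),\ \alpha_pu_t^p(a)+\alpha_bu_t^b(a)\}.$$

Since $A_t$ maximizes $U_t$, we have $\Delta_t\le U_t(A_t)-\mu_t(A_t)$. Summing gives the first inequality in (4).

**Step 3: Summing the widths.** Lemma 1 and (7) give

$$\sum_tu_t^b=\sum_tu_t^c\le\frac TB\sqrt{2BL_c}+2T\sqrt{\frac\ell B}=K,\qquad\sum_tu_t^p\le\sqrt{2TL_p}. \tag{9}$$

This proves the second inequality in (4). With $\Lambda=\log(5(1+T)/\delta)$, we have $K\le4T\sqrt{d\Lambda/B}$ and $\alpha_c=O(\sqrt{d\Lambda})$. Together with $\mathrm{Reg}_c(T)\le T$, this proves (5). □

Taking $\delta=(T+1)^{-2}$ gives the same rate in expectation.

#### A.1.3 Recovering the original constants

This subsection is not needed for Theorem 1. The source paper's appendix also records, as its equation 61, the bound

$$\mathrm{Reg}_c(T)\le\min\bigg\{T,\ H_B+2\min_{(\beta,\gamma)}\bigg[\beta\sqrt{2TL_p}+\gamma T\sqrt{\frac{2L_c+\ell}{\kappa B}}\bigg]\bigg\}. \tag{10}$$

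Here $(\beta,\gamma)\in\{(0,\alpha_c),(\alpha_p,\alpha_b)\}$ and $\kappa=1-e^{-1}$. The remainder is $H_B=\min\{T,\lceil T\sqrt{2\ell/B}\rceil\}$ for $B<T$, and $H_T=0$.

To recover it, choose the pair minimizing the deterministic quantity $\beta\sqrt{2TL_p}+\gamma T\sqrt{2L_c/B}$, and use $X_t=\min\{1,2\gamma u_t^c\}$ in Step 1. Step 2 is unchanged, and with $\Delta_t\le1$ it gives $\Delta_t\le2\beta u_t^p+X_t$. Lemma 1 and (7) then yield, with probability at least $1-\delta$,

$$\mathrm{Reg}_c(T)\le2T\sqrt{\frac\ell B}+2\min_{(\beta,\gamma)}\bigg[\beta\sqrt{2TL_p}+\gamma T\sqrt{\frac{2L_c}B}\bigg]. \tag{11}$$

For either pair, $2\gamma\ge1$. Since $1+(2-\sqrt2)^2<1/\kappa$, Cauchy–Schwarz gives

$$2\sqrt\ell+2\gamma\sqrt{2L_c}\le\sqrt{2\ell}+2\gamma\big(\sqrt{2L_c}+(2-\sqrt2)\sqrt\ell\big)\le\sqrt{2\ell}+2\gamma\sqrt{(2L_c+\ell)/\kappa}.$$

Thus (11) and $\mathrm{Reg}_c(T)\le T$ imply (10) when $B<T$. When $B=T$, every round is audited, so the first term of (11) can be dropped and (10) follows again.

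### A.2 PROOF OF THEOREM 2

The source paper builds one pair of instances for each part. Its pair for part (ii) suffices for both. We use Pinsker's inequality in the form $|\mathbb E_PN-\mathbb E_QN|\le T\sqrt{D_{\mathrm{KL}}(P\|Q)/2}$ for $N\in[0,T]$.

*Proof.* **Step 1: One testing inequality.** Fix $\varepsilon\in(0,1/4]$ and two actions with features $e_1,e_2$. Their proxy rewards are deterministically $(\frac12,\frac12-\varepsilon)$. Their clean rewards are Bernoulli, with means $(\frac12,\frac12-\varepsilon)$ in instance $0$ and $(\frac12,\frac12+\varepsilon)$ in instance $1$. All parameter norms are below one, and instance $0$ has zero bias.

Let $N$ count the plays of action 2, and let $C$ count its audited plays. The expected regrets are $\mathcal R_0=\varepsilon\,\mathbb E_0N$ and $\mathcal R_1=\varepsilon(T-\mathbb E_1N)$. Only the audited rewards of action 2 contribute to the log-likelihood ratio of the observed history. Under instance $0$, each contributes conditional mean

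$$2\varepsilon\log\frac{1+2\varepsilon}{1-2\varepsilon}\le\frac{8\varepsilon^2}{1-2\varepsilon}\le16\varepsilon^2.$$

Hence $D_{\mathrm{KL}}(P_0\|P_1)\le16\varepsilon^2\,\mathbb E_0C$, and Pinsker's inequality gives

$$\mathcal R_0+\mathcal R_1\ge\varepsilon T\big(1-\varepsilon\sqrt{8\,\mathbb E_0C}\big). \tag{12}$$

**Step 2: Part (i).** Take $\varepsilon=1/(8\sqrt B)$. Since $C\le B$, the right side of (12) is at least $\varepsilon T/2$. Therefore $\max\{\mathcal R_0,\mathcal R_1\}\ge T/(32\sqrt B)$.

**Step 3: Part (ii).** Take $\varepsilon=4G/T$. Then $\mathcal R_0+\mathcal R_1\le\varepsilon T/2$, so (12) forces $\mathbb E_0C\ge1/(32\varepsilon^2)$. Rule (2) gives $\mathbb E_0C\le\rho\,\mathbb E_0N=\rho\mathcal R_0/\varepsilon$. Hence $\mathcal R_0\ge1/(32\rho\varepsilon)=T^2/(128BG)$. □
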